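\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CoVaR}{CoVaR}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\JC}{\mathcal{J}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CV}{\CoVaR_{Y|X}(p)}
\newcommand{\hCV}{\widehat{\CoVaR}_{Y|X}(p)}

\title{\bf Sharp Conditions and Optimal Rates for\\ Extreme Value Estimation of CoVaR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional value-at-risk (CoVaR) is a high quantile of the loss of a financial system given that one institution is in distress. Nolde, Zhou and Zhou (2022) showed that it can be estimated consistently at extreme levels if the tail dependence function belongs to a known parametric family and is approached faster than linearly. We construct an estimator that needs no parametric family. It covers tail dependence and a class of tail independent distributions, without being told which case holds. It is consistent under a weaker convergence condition, which all tail dependent extreme value and $t$ copulas satisfy, and no estimator can lower the threshold in this condition. We then determine the minimax rate of convergence at extreme levels and show that the estimator attains it. Under tail dependence the rate has a phase transition, and the estimator reaches it by using a different threshold in each angular band of the joint tail.
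\end{abstract}

\noindent{\it Key words:} systemic risk; tail dependence function; tail independence; rank statistics; minimax rate; high quantiles.

\section{Introduction}

A regulator who monitors systemic risk needs to know how large the losses of the financial system can become when one of its members is in distress. The CoVaR of \citet{AB} expresses this as a conditional quantile. The relevant events are rare in two variables at once, and a sample may contain none of them. Estimation therefore rests on extrapolation. In this paper we ask which assumptions such extrapolation needs, and how accurate it can be.

Let $X$ and $Y$ be the losses of an institution and of the system, with continuous distribution functions $F_X$ and $F_Y$. Write $\VaR_X(p)=\inf\{x:\pbb(X>x)\le p\}$. Following \citet{GE}, we put
\[
\CV=\inf\bigl\{y:\ \pbb\bigl(Y>y\mid X\ge\VaR_X(p)\bigr)\le p\bigr\},\qquad p\in(0,1).
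\]
We observe $n$ independent copies of $(X,Y)$, and $p=p(n)$ tends to zero.

\citet{NZZ} write CoVaR as an unconditional quantile $\VaR_Y(p\eta_p)$ and estimate the adjustment factor $\eta_p$ from a fitted tail dependence function. Their Theorem~3.1 states that the ratio of the resulting estimator to CoVaR tends to one in probability.\footnote{We refer throughout to the arXiv version. We have not seen the text of the later paper \emph{Tail risk in the tail: estimating high quantiles when a related variable is extreme}.} The theorem has three limitations. The tail dependence function must lie in a correctly specified parametric family. The error of the tail approximation at scale $u$ must be $O(u^{\tilde\rho})$ with $\tilde\rho>1$, which fails for every bivariate extreme value distribution except the comonotone one (Section~\ref{sappl}). Finally, no rate of convergence is given.

Several papers have taken the method further. \citet{WLL} prove consistency and asymptotic normality under tail independence, again within a parametric family. \citet{ZH} and \citet{Z} propose nonparametric estimators under tail dependence and tail independence, respectively, and both keep a convergence exponent larger than one. They state limit theorems as well. In the arXiv versions the limits are multiples of the derivative of the tail function along an axis on which that function vanishes, so we do not use their rates as a benchmark. None of these papers gives a lower bound.

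We obtain three main results. First, a single nonparametric estimator is consistent in both tail regimes (Theorem~\ref{tcons}). Its assumptions follow from those of \citet{NZZ}, and they hold for all five models in the simulation study of that paper. Second, the threshold in our convergence condition is sharp (Theorem~\ref{tsharp}). In particular, the bound $O(u^{\tilde\rho})$ with $\tilde\rho=1$ does not by itself permit consistent estimation, even when the margins and the tail dependence function are known. Third, we find the minimax rate at extreme levels, including its logarithmic factors (Theorem~\ref{trate}). Under tail dependence, with the convergence condition of \citet{NZZ} and $\alpha=\tilde\rho>1$, the rate for $p=O(1/n)$ is
\[
n^{-\frac{\varrho}{2\varrho+1}}\log\frac1p\;+\;
n^{-\min\left\{\frac{\alpha}{2\alpha+1},\ \frac{\alpha\beta}{(1+\alpha)(1+\beta)}\right\}}\;+\;p^{\alpha-1}.
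\]
The middle term gains a logarithmic factor when its two exponents coincide. Here $\varrho$ is the second order exponent of $Y$, and $\beta$ describes the tail dependence function near an axis.

The main difficulty is that CoVaR depends on the slope of the tail dependence function at the boundary of its domain. We write this slope as a sum of contributions from angular bands. Bands near the axis need a high threshold to control bias, but they carry little mass and so contribute little variance. Giving each band its own threshold yields the optimal rate.

Section~\ref{sbg} collects background material. Section~\ref{smethod} defines the estimator and states the results. Section~\ref{sappl} applies them to standard models, and Section~\ref{sconc} concludes. All proofs are in the appendix.

\section{Background}\label{sbg}

Put $U=1-F_X(X)$, $V=1-F_Y(Y)$ and $C(u,v)=\pbb(U\le u,V\le v)$. As in \citet{LT}, we suppose that for some $\kappa\in[0,1)$ the finite limit
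\begin{equation}\label{qR}
R(x,y)=\lim_{u\to0}\frac{C(ux,uy)}{u^{1+\kappa}},\qquad x,y>0,
\end{equation}
exists and is not identically zero. If $\kappa=0$, the pair is tail dependent and $R$ is its tail dependence function. If $\kappa>0$, the pair is tail independent, with coefficient of tail dependence $1/(1+\kappa)\in(1/2,1)$.

The function $R$ is non-decreasing in each argument and homogeneous of order $1+\kappa$. Hence
\[
R(u,v)=vu^\kappa H(u/v),\qquad\text{where } H(x)=xR(1,1/x).
\]
We shall use the following standard properties; see \citet[Section~6.1.5]{dHF}.

\begin{proposition}\label{pH}
If $\kappa=0$, then $H(x)=R(x,1)$ is positive, non-decreasing, concave and at most one on $(0,\infty)$. In particular, it has a limit in $(0,1]$ as $x\to\infty$.
\end{proposition}

We write $a_n\gtrsim b_n$ if $b_n=O(a_n)$, and $a_n\asymp b_n$ if in addition $a_n=O(b_n)$.

\section{Methodology}\label{smethod}

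\subsection{Probabilistic framework}

Let $Q=\VaR_Y$, and let $s_p$ be the largest solution of $C(p,s)=p^2$. Then $\CV=Q(s_p)$, and $\eta_p=s_p/p$ is the adjustment factor of \citet{NZZ}. Suppose that $H(x)\to c\in(0,\infty)$ as $x\to\infty$. Replacing $C$ by $R$ in the equation for $s_p$ suggests
\begin{equation}\label{qapprox}
s_p\approx p^{2-\kappa}/c .
\end{equation}
This approximation is due to \citet{NZZ} for $\kappa=0$, and is used by \citet{WLL} and \citet{Z} for $\kappa>0$.

The point $(p,s_p)$ approaches the origin tangentially to an axis, so \eqref{qR} alone does not justify \eqref{qapprox}. We control the error by the inequality
\begin{equation}\label{qsoc}
\left|\frac{C(u,v)}{vu^\kappa}-H\Bigl(\frac uv\Bigr)\right|\le L\,u^{\alpha}\Bigl(\frac uv\Bigr)^{w},\qquad 0<v\le u\le 1/L,
\end{equation}
where $\alpha>0$, $w\in[0,1]$ and $L\ge1$. The exponent $w$ measures how the approximation deteriorates near the axis. Condition~E of \citet{NZZ} implies \eqref{qsoc} with $\kappa=0$, $\alpha=\tilde\rho$ and $w=1$. Smaller values of $w$ give weighted conditions of the kind used by \citet{CEHZ} and \citet{ZH}.

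\subsection{Estimation}

The estimator depends on an intermediate sequence $k$ and on three tuning constants $\alpha>0$, $w\in[0,1]$ and $\beta>0$. These are working values for the exponents in \eqref{qsoc} and in a bound $H(x)-c=O(x^{-\beta})$. They need not be the true values for consistency to hold. With $R_i^X$ and $R_i^Y$ denoting the ranks of $X_i$ and $Y_i$, let
\[
\hat C(u,v)=\frac1n\sum_{i=1}^n\ind\{n+1-R_i^X\le nu,\ n+1-R_i^Y\le nv\}.
\]

We begin with $\kappa$. For $t\in\{0,1/\beta\}$, consider the path
\[
\bar u(\delta)=\delta^{(1+wt)/\alpha},\qquad \bar v(\delta)=\delta^{t}\,\bar u(\delta).
\]
Let $\hat\delta_t$ be the smallest $\delta\in\{1,1/2,1/4,\dots\}$ such that $n\hat C(\bar u(\delta),\bar v(\delta))\ge\delta^{-2}$, and let $(\hat u_t,\hat v_t)$ be the corresponding point of the path. Using a ratio of counts as in \citet{Peng}, put
\[
\tilde\kappa=\log_2\frac{\hat C(2\hat u_0,2\hat u_0)}{\hat C(\hat u_0,\hat u_0)}-1,\qquad
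\hat\kappa=\tilde\kappa\,\ind\{\tilde\kappa>1/\log n\}.
\]

Next we estimate $c$. If $\hat\kappa>0$, we use a single rectangle and set $\hat c=\hat C(\hat u_t,\hat v_t)/(\hat v_t\hat u_t^{\hat\kappa})$ with $t=1/\beta$. If $\hat\kappa=0$, we start from the identity
\[
c=H(2)+\sum_{j\ge2}\{H(2^j)-H(2^{j-1})\}
\]
and estimate each term at its own threshold. The device resembles multilevel Monte Carlo \citep{Giles}. Let $S=\alpha\beta+\alpha+\beta+w$. Let $\ell=\log n$ if $\beta=1+w/\alpha$, and $\ell=1$ otherwise. Define
\[
J=\Bigl\lfloor\frac{\alpha}{S}\log_2(n\ell)\Bigr\rfloor,\qquad
v_j=\bigl(n\ell\,2^{j(2\alpha+\beta+2w)}\bigr)^{-1/(2\alpha+1)},\qquad u_j=2^jv_j,
\]
and
\begin{equation}\label{qchat}
\hat c=\frac{\hat C(u_1,v_1)}{v_1}+\sum_{j=2}^{J}\frac{\hat C(u_j,v_j)-\hat C(u_j/2,v_j)}{v_j}.
\end{equation}

Finally, as in \citet{NZZ}, we extrapolate with the estimators of \citet{Hill} and \citet{Weissman}. Let $Y_{n,1}\le\dots\le Y_{n,n}$ be the order statistics, and put
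\begin{equation}\label{qest}
\hat\gamma=\frac1k\sum_{i=1}^k\log\frac{Y_{n,n-i+1}}{Y_{n,n-k}},\qquad
\hat s=\frac{p^{2-\hat\kappa}}{\hat c},\qquad
\hCV=Y_{n,n-k}\Bigl(\frac{k}{n\hat s}\Bigr)^{\hat\gamma}.
\end{equation}
If $\hat c=0$ or $Y_{n,n-k}\le0$, the estimator is set to one.

\subsection{Consistency}

We impose one condition on the tail of $Y$, one on the dependence structure, and one on the sequences $k$ and $p$.

\medskip\noindent{\bf Condition I.} There are $\gamma>0$ and $a\in\mathbb R$ such that
\[
\omega(v):=\sup_{0<t\le v}\bigl|\log Q(t)+\gamma\log t-a\bigr|\to0\qquad\text{as }v\to0.
\]

\noindent{\bf Condition II$(\alpha,w)$.} The limit \eqref{qR} exists, $H(x)\to c\in(0,\infty)$ as $x\to\infty$, and \eqref{qsoc} holds for some $L$.

\medskip\noindent{\bf Condition III.} As $n\to\infty$, we have $p\to0$, $k/n\to0$ and
\[
\{k^{-1/2}+\omega(2k/n)\}\log(n/p)\to0.
\]
If $\kappa>0$, then also $\log(1/p)=O(\log n)$.

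\medskip
Under tail dependence, the requirement on $c$ is automatic by Proposition~\ref{pH}. Under tail independence, it follows from Assumption~7 of \citet{WLL}.

\begin{theorem}\label{tcons}
Let the estimator \eqref{qest} be tuned with $(\alpha,w,\beta)$. Assume Conditions~I, II$(\alpha',w')$ and III, where $w'/\alpha'\le w/\alpha$ and
\[
\alpha'>(1-\kappa)w'.
\]
Then, as $n\to\infty$,
\[
\frac{\hCV}{\CV}\xrightarrow{\ \pbb\ }1.
\]
The conclusion remains true for $\alpha'=(1-\kappa)w'$ if the factor $L$ on the right of \eqref{qsoc} can be replaced by a function of $u$ that tends to zero as $u\to0$.
\end{theorem}

The last assertion, with $w'=1$, covers Assumption~4 of \citet{WLL}. Under tail dependence, the single choice $\alpha=w=\beta=1$ serves for all admissible $(\alpha',w')$. This gives the following comparison.

\begin{corollary}\label{cnzz}
Assume Conditions A, B, C and E of \citet{NZZ} with $\tilde\rho>1$, and suppose that the tail dependence function is not identically zero. Let $k_1$ be the intermediate sequence of their Hill estimator. Then \eqref{qest}, with $\alpha=w=\beta=1$ and $k=\max(k_1,\lceil\log^3n\rceil)$, is consistent.
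\end{corollary}

Thus the parametric model and the associated Conditions D and F of that paper can be dropped. The next theorem shows that the threshold $(1-\kappa)w$ applies to every method.

\begin{theorem}\label{tsharp}
Let $\kappa\in[0,1)$, $w\in(0,1]$, $0<\alpha\le(1-\kappa)w$ and $np^2=O(1)$. For every sequence of estimators $T_n$ there is a distribution, not depending on $n$, with standard Pareto margins and $R(x,y)=x^\kappa\min(x,y)/8$, which satisfies Condition~II$(\alpha,w)$ and under which $T_n/\CV$ does not converge to one in probability.
\end{theorem}

For $\kappa=0$ and $\alpha=w=1$, this distribution satisfies Condition~E of \citet{NZZ} with $\tilde\rho=1$.

\subsection{Optimal rate of convergence}

To discuss rates, we need quantitative forms of the limits in Conditions~I and~II.

\medskip\noindent{\bf Condition IV.} We have $\gamma\le L$ and $\omega(v)\le Lv^{\varrho}$ for $v\le1/L$. For $x\ge1$, we have $1/L\le H(x)\le L$ and $|H(x)-c|\le Lx^{-\beta}$.

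\medskip
Fix $\kappa\in[0,1)$, $w\in[0,1]$, $\alpha,\beta,\varrho>0$ and $L\ge8$. Let $\PC=\PC(\alpha,\beta)$ be the class of distributions that satisfy Conditions~I, II$(\alpha,w)$ and IV with these constants. Define
\[
d_n=\begin{cases}
n^{-\alpha/(2\alpha+1)}, & \kappa=0,\ \beta>1+w/\alpha,\\[2pt]
n^{-\alpha/(2\alpha+1)}(\log n)^{(\alpha+1)/(2\alpha+1)}, & \kappa=0,\ \beta=1+w/\alpha,\\[2pt]
n^{-\alpha\beta/(\alpha\beta+\alpha+\beta+w)}, & \kappa=0,\ \beta<1+w/\alpha,\\[2pt]
n^{-\alpha\beta/\{2\alpha\beta+\alpha+(1+\kappa)(\beta+w)\}}, & \kappa>0.
\end{cases}
\]
We consider levels that are extreme in the following sense.

\medskip\noindent{\bf Condition V.} We have $np^{2-\kappa}=O(1)$ and $p^{(1-\kappa)\beta}=O(d_n)$. If $\kappa>0$, then also $\log(1/p)=O(\log n)$.

\medskip
Under tail dependence, Condition~V holds for every $p=O(1/n)$, and for every $p=O(n^{-1/2})$ if $\beta\ge1$. Under tail independence, it holds for $p=n^{-b}$ whenever $b$ is large enough.

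\begin{theorem}\label{trate}
Assume $\alpha>(1-\kappa)w$ and Condition~V, and put
\[
\psi_n=n^{-\varrho/(2\varrho+1)}\log(1/p)+d_n+p^{\alpha-(1-\kappa)w}.
\]
\begin{enumerate}
\item[(i)] The estimator \eqref{qest}, tuned with $(\alpha,w,\beta)$ and $k=\lfloor n^{2\varrho/(2\varrho+1)}\rfloor$, satisfies
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\PC}\ \pbb\biggl(\Bigl|\log\frac{\hCV}{\CV}\Bigr|>M\psi_n\biggr)=0.
\]
\item[(ii)] There is $\epsilon_0>0$ such that, with the infimum taken over all positive estimators,
\[
\liminf_{n\to\infty}\ \inf_{T_n}\ \sup_{\PC}\ \pbb\biggl(\Bigl|\log\frac{T_n}{\CV}\Bigr|\ge\epsilon_0\psi_n\biggr)>0.
\]
\end{enumerate}
\end{theorem}

The first term of $\psi_n$ is the tail index rate of \citet{HW}, multiplied by the length of the extrapolation. The second is the cost of learning $c$. The third comes from departures of $C$ from $R$ in a region too small to be sampled. The last two terms remain when the margins are known. The estimator does not use $\kappa$, so ignorance of the tail regime has no effect on the rate.

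For $\kappa=0$ and $\beta>1+w/\alpha$, the term $d_n$ is the rate that \citet{DH} found for the stable tail dependence function itself. In this case our lower bound for $d_n$ uses only the family $R(x,y)=\min(x,y)/8+\theta\min(x/2,y)$. A correct parametric model therefore does not, in general, improve it. Letting $\kappa\downarrow0$ in the last line of $d_n$ gives the exponent obtained by balancing the errors of a single rectangle. The exponent attained by \eqref{qchat} is always strictly larger.

A smaller choice of $k$ yields confidence intervals that have the same form in both tail regimes.

\begin{corollary}\label{cclt}
Let the distribution belong to $\PC$ with $\alpha>(1-\kappa)w$, and assume Condition~V. Suppose that $k\to\infty$, $k=o(n^{2\varrho/(2\varrho+1)})$ and $\sqrt k\,(d_n+p^{\alpha-(1-\kappa)w})=o(\log k)$. Then the estimator tuned with $(\alpha,w,\beta)$ satisfies
\[
\frac{\sqrt k}{\hat\gamma\log\{k/(n\hat s)\}}\,\log\frac{\hCV}{\CV}\xrightarrow{\ d\ }N(0,1).
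\]
\end{corollary}

The optimal tuning depends on $\alpha$ and $\beta$. Some knowledge of these exponents is necessary.

\begin{proposition}\label{padapt}
In the setting of Theorem~\ref{trate}, let $\kappa=0$ and $\beta<1+w/\alpha$. For any $\alpha_1>\alpha$ and $\beta_1>\beta$, assertion (ii) holds with $\psi_n$ replaced by $d_n$ and $\PC$ replaced by $\PC(\alpha_1,\beta)\cup\PC(\alpha,\beta_1)$.
\end{proposition}

For each of these two classes separately, the middle term of the minimax rate is smaller than $d_n$ by a power of $n$. Hence, if the other two terms of $\psi_n$ are $o(d_n)$, no estimator is rate optimal on both.

\section{Application to standard models}\label{sappl}

The simulation study of \citet{NZZ} uses four extreme value distributions (logistic, H\"usler--Reiss, bilogistic and asymmetric logistic) and the bivariate $t$ distribution. Their margins satisfy Condition~I. The following proposition deals with the dependence structure.

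\begin{proposition}\label{pmodels}
Every tail dependent bivariate extreme value copula satisfies Condition~II$(1,0)$. Every bivariate $t$ copula with $m$ degrees of freedom and correlation parameter in $(-1,1)$ satisfies Condition~II$(2/m,0)$. No extreme value copula other than the comonotone one satisfies Condition~E of \citet{NZZ} with $\tilde\rho>1$.
\end{proposition}

Theorem~\ref{tcons} therefore covers all five models, whereas the earlier theorem does not apply to the first four. As an illustration of the rates, take the logistic model with parameter $\theta\in(0,1)$. Here $H(x)=x+1-(x^{1/\theta}+1)^\theta$, so $c=1$ and $\beta=1/\theta-1$. We obtain $d_n=n^{-1/3}$ for $\theta<1/2$ and $d_n=n^{-(1-\theta)/(2-\theta)}$ for $\theta>1/2$. At $\theta=0.6$, the error bound for \eqref{qchat} is $n^{-2/7}$, while the balanced bound for a single rectangle is $n^{-2/9}$.

\section{Conclusion}\label{sconc}

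Extreme CoVaR can be estimated without a parametric dependence model and without prior knowledge of the tail regime. Under \eqref{qsoc}, the boundary for consistent estimation at extreme levels is $\alpha=(1-\kappa)w$. Above this boundary, the proposed estimator attains the minimax rate.

Some questions remain. The minimax rate is established only for the levels in Condition~V. Under tail independence we treat polynomially small levels and, like \citet{WLL} and \citet{Z}, assume a finite positive boundary slope $c$. This excludes the Gaussian copula. Our results are asymptotic and concern independent observations. We have not studied finite sample performance or the effect of filtering a time series.

\begin{thebibliography}{99}
\bibitem[Adrian and Brunnermeier(2016)]{AB} T. Adrian and M. K. Brunnermeier. CoVaR. \emph{American Economic Review}, 106:1705--1741, 2016.
\bibitem[Cai et al.(2015)]{CEHZ} J.-J. Cai, J. H. J. Einmahl, L. de Haan and C. Zhou. Estimation of the marginal expected shortfall: the mean when a related variable is extreme. \emph{Journal of the Royal Statistical Society, Series B}, 77:417--442, 2015.
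\bibitem[de Haan and Ferreira(2006)]{dHF} L. de Haan and A. Ferreira. \emph{Extreme Value Theory: An Introduction}. Springer, 2006.
\bibitem[Drees and Huang(1998)]{DH} H. Drees and X. Huang. Best attainable rates of convergence for estimators of the stable tail dependence function. \emph{Journal of Multivariate Analysis}, 64:25--47, 1998.
\bibitem[Giles(2008)]{Giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56:607--617, 2008.
\bibitem[Girardi and Erg\"un(2013)]{GE} G. Girardi and A. T. Erg\"un. Systemic risk measurement: multivariate GARCH estimation of CoVaR. \emph{Journal of Banking and Finance}, 37:3169--3180, 2013.
\bibitem[Hall and Welsh(1984)]{HW} P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Annals of Statistics}, 12:1079--1084, 1984.
\bibitem[Hill(1975)]{Hill} B. M. Hill. A simple general approach to inference about the tail of a distribution. \emph{Annals of Statistics}, 3:1163--1174, 1975.
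\bibitem[Ledford and Tawn(1997)]{LT} A. W. Ledford and J. A. Tawn. Modelling dependence within joint tail regions. \emph{Journal of the Royal Statistical Society, Series B}, 59:475--499, 1997.
\bibitem[Nolde et al.(2022)]{NZZ} N. Nolde, C. Zhou and M. Zhou. An extreme value approach to CoVaR estimation. arXiv:2201.00892, 2022.
\bibitem[Peng(1999)]{Peng} L. Peng. Estimation of the coefficient of tail dependence in bivariate extremes. \emph{Statistics and Probability Letters}, 43:399--409, 1999.
\bibitem[Tsybakov(2009)]{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Wang et al.(2026)]{WLL} Z. Wang, Y. Liu and D. Li. CoVaR under asymptotic independence. arXiv:2602.10484, 2026.
\bibitem[Weissman(1978)]{Weissman} I. Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{Journal of the American Statistical Association}, 73:812--815, 1978.
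\bibitem[Zhong(2026)]{Z} Q. Zhong. Estimations of extreme CoVaR and CoES under asymptotic independence. arXiv:2601.12031, 2026. Accepted in \emph{Statistica Sinica}.
\bibitem[Zhong and Hou(2025)]{ZH} Q. Zhong and Y. Hou. Nonparametric inference for extreme CoVaR and CoES. arXiv:2511.17180, 2025.
\end{thebibliography}

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplementary Appendix}\end{center}

\section{Proofs of Theorem \ref{tcons}, Theorem \ref{trate}(i) and the corollaries}

Throughout this section, Conditions~I and II$(\alpha',w')$ hold with exponents as in Theorem~\ref{tcons}. Put $\zeta=\min(\alpha'/\alpha,1)$. Since $w'\le w\alpha'/\alpha$,
\begin{equation}\label{qzeta}
\frac{C(u,v)}{vu^\kappa}=H(u/v)+O\bigl(\{u^\alpha(u/v)^w\}^\zeta\bigr)
\quad\text{when } v\le u \text{ and } u^\alpha(u/v)^w\to0.
\end{equation}
On $[1,\infty)$ the function $H$ is bounded away from zero and infinity, because $R(1,\cdot)$ is monotone and $c\in(0,\infty)$. For statements made ``on $\PC$'', we have $(\alpha',w')=(\alpha,w)$ and $\zeta=1$. All constants then depend only on the parameters of the class, so these statements hold uniformly over $\PC$.

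We use the decomposition
\begin{align*}
\log\frac{\hCV}{\CV}
&=(\hat\gamma-\gamma)\log\frac{k}{ns_p}
+\hat\gamma\log\frac{c\,s_p}{p^{2-\kappa}}
+\hat\gamma\log\frac{p^{2-\kappa}}{c\,\hat s}
+\log\frac{Y_{n,n-k}\{k/(ns_p)\}^\gamma}{Q(s_p)}\\
&=:I_1+I_2+I_3+I_4 .
\end{align*}
The first lemma below concerns $I_2$, and the other three concern $I_3$.

\begin{lemma}\label{llevel}
As $p\to0$, the quantity $\log(cs_p/p^{2-\kappa})$ tends to zero. On $\PC$ it is $O(p^{\alpha-(1-\kappa)w}+p^{(1-\kappa)\beta})$.
\end{lemma}

\begin{lemma}\label{lrect}
Let $0<v\le u$ be deterministic sequences with $B:=u^\alpha(u/v)^w\to0$ and $nvu^\kappa\to\infty$. Then
\[
\frac{\hat C(u,v)}{vu^\kappa}=H(u/v)+O_\pbb\bigl(B^\zeta+(nvu^\kappa)^{-1/2}\bigr).
\]
\end{lemma}

\begin{lemma}\label{lkappa}
If $\kappa=0$, then $\pbb(\hat\kappa=0)\to1$. If $\kappa>0$ and $\log(1/p)=O(\log n)$, then $\log(c\hat s/p^{2-\kappa})$ is $o_\pbb(1)$, and on $\PC$ it is $O_\pbb(d_n)$.
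\end{lemma}

\begin{lemma}\label{lband}
If $\kappa=0$, the statistic \eqref{qchat} satisfies $\hat c-c=o_\pbb(1)$. On $\PC$ it satisfies $\hat c-c=O_\pbb(d_n)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{llevel}]
Let
\[
\Delta=p^{\alpha'-(1-\kappa)w'}+\sup\{|H(x)-c|:x\ge cp^{\kappa-1}/2\}.
\]
In the boundary case of Theorem~\ref{tcons}, replace the first term by the value at $p$ of the vanishing function given there, which we may take to be positive. Then $\Delta\to0$. For $t\in[1/2,2]$ and small $p$, the number $v=tp^{2-\kappa}/c$ is less than $p$. Inequality \eqref{qsoc} gives $C(p,v)=tp^2\{1+O(\Delta)\}$, uniformly in $t$. For a large constant $K$, this is below $p^2$ at $t=1-K\Delta$ and above $p^2$ at $t=1+K\Delta$. Since $C(p,\cdot)$ is monotone, $|cs_p/p^{2-\kappa}-1|\le K\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lrect}]
Let $F_n$ be the empirical distribution function of the $U_i$. Almost surely, $n+1-R_i^X=nF_n(U_i)$. Let $t\le1/2$ and $\epsilon<1$. By Chebyshev's inequality, the event
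\[
F_n((1-\epsilon)t)\le t<F_n((1+\epsilon)t)
\]
has probability at least $1-3/(nt\epsilon^2)$. On this event, for every $i$,
\begin{equation}\label{qsand}
U_i\le(1-\epsilon)t\ \Longrightarrow\ F_n(U_i)\le t\ \Longrightarrow\ U_i\le(1+\epsilon)t .
\end{equation}
The same holds for the $V_i$.

Fix $M\ge1$ and take $\epsilon=M(nv)^{-1/2}$. With probability at least $1-6/M^2$, the count $n\hat C(u,v)$ lies between the numbers of points $(U_i,V_i)$ in the two rectangles $(0,(1\pm\epsilon)u]\times(0,(1\pm\epsilon)v]$. These numbers are binomial. By \eqref{qzeta}, their means are
\[
nvu^\kappa(1\pm\epsilon)^{1+\kappa}\{H(u/v)+O(B^\zeta)\}.
\]
Their variances do not exceed their means, and $\epsilon\le M(nvu^\kappa)^{-1/2}$. Chebyshev's inequality completes the proof, as $M$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lkappa}]
Fix $t\in\{0,1/\beta\}$. Put $D(t)=2+t+(1+\kappa)(1+wt)/\alpha$ and $\delta_t=n^{-1/D(t)}$. Along the path,
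\[
\bar u^\alpha(\bar u/\bar v)^w=\delta,\qquad \delta^2n\bar v\bar u^\kappa=(\delta/\delta_t)^{D(t)}.
\]
For deterministic $\delta\asymp\delta_t$, Lemma~\ref{lrect} therefore gives
\begin{equation}\label{qpath}
\hat C(\bar u,\bar v)/(\bar v\bar u^\kappa)=H(\delta^{-t})+O_\pbb(\delta_t^\zeta).
\end{equation}
It follows that $\delta^2n\hat C(\bar u,\bar v)=(\delta/\delta_t)^{D(t)}\{H(\delta^{-t})+o_\pbb(1)\}$. The left side is non-decreasing in $\delta$. Hence, for a large constant $K$, we have $\hat\delta_t\in[\delta_t/K,K\delta_t]$ with probability tending to one. This interval contains a bounded number of grid points, so \eqref{qpath} also holds at $\delta=\hat\delta_t$.

Take $t=0$ and apply the same reasoning at $(2\bar u,2\bar u)$. This gives $\tilde\kappa-\kappa=O_\pbb(\delta_0^\zeta)$, which proves the first assertion. If $\kappa>0$, then $\hat\kappa=\tilde\kappa>0$ with probability tending to one. With $t=1/\beta$, we then have
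\[
\log\frac{p^{2-\kappa}}{\hat s}
=\log\frac{\hat C(\hat u_t,\hat v_t)}{\hat v_t\hat u_t^\kappa}+(\hat\kappa-\kappa)\log\frac{p}{\hat u_t}
=\log H(\hat\delta_t^{-1/\beta})+O_\pbb(\delta_t^\zeta+\delta_0^\zeta\log n).
\]
Here $\delta_t=d_n$, and $\delta_0^\zeta\log n=o(\delta_t^\zeta)$ because $D(0)<D(t)$. Finally, $H(\hat\delta_t^{-1/\beta})\to c$ in probability, and on $\PC$ the difference is at most $L\hat\delta_t=O_\pbb(d_n)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lband}]
Put $B_j=u_j^\alpha2^{jw}$. Direct substitution gives
\begin{equation}\label{qB}
B_j=\Bigl\{\frac{2^{j(\alpha+w-\alpha\beta)}}{(n\ell)^\alpha}\Bigr\}^{1/(2\alpha+1)}
=2^{-j\beta}\Bigl\{\frac{2^{jS}}{(n\ell)^\alpha}\Bigr\}^{1/(2\alpha+1)},
\qquad n\ell\,v_jB_j^2=2^{-j\beta}.
\end{equation}
The sequence $B_j$ is geometric. It is decreasing, constant or increasing according as $\beta$ is greater than, equal to or less than $1+w/\alpha$. In each case, with $j$ ranging over $1,\dots,J$,
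\begin{equation}\label{qBsum}
B_j\le2^{-j\beta},\qquad B_J\asymp2^{-J\beta},\qquad \sum_jB_j\asymp d_n,\qquad \ell\sum_jB_j^2\asymp d_n^2 .
\end{equation}
Moreover, $u_j^\alpha\le B_j$ and $1/(nv_j)\le\ell B_j$. Thus $B_j$, $u_j$ and $1/(nv_j)$ are all bounded by a negative power of $n$, uniformly in $j\le J$, while $J\asymp\log n$.

We first remove the ranks. Fix $M\ge1$ and put $\epsilon_j=Mj(nv_j)^{-1/2}$. For large $n$, all $\epsilon_j$ are below $1/4$. Let $x_0=0$ and $x_j=2^j$ for $j\ge1$, and define
\[
A_j^\pm=\bigl((1\mp\epsilon_j)x_{j-1}v_j,\ (1\pm\epsilon_j)x_jv_j\bigr]\times\bigl(0,(1\pm\epsilon_j)v_j\bigr],
\qquad
Z^\pm=\frac1n\sum_{i=1}^n\sum_{j=1}^J\frac{\ind\{(U_i,V_i)\in A_j^\pm\}}{v_j}.
\]
Apply \eqref{qsand} with $\epsilon=\epsilon_j$ at $u_j$, $u_j/2$ and $v_j$. We obtain $Z^-\le\hat c\le Z^+$ outside an event of probability at most $\sum_j9/(Mj)^2\le15/M^2$.

Next we compute the means. Put $H(0)=0$, $\tau_1=1$ and $\tau_j=c-H(2^{j-3})$ for $j\ge2$. Then $H(x_j)-H(x_{j-1})\le\tau_j$. For $j\ge2$, concavity shows that the slope of $H$ on $[2^{j-2},\infty)$ is at most $2^{3-j}\tau_j$. Applying \eqref{qzeta} at the corners of $A_j^\pm$ that lie off the axes, we find
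\begin{align*}
\frac{\pbb\{(U,V)\in A_j^\pm\}}{v_j}
&=(1\pm\epsilon_j)\Bigl\{H(x_j)-H\Bigl(x_{j-1}\frac{1\mp\epsilon_j}{1\pm\epsilon_j}\Bigr)\Bigr\}+O(B_j^\zeta)\\
&=H(x_j)-H(x_{j-1})+O(\epsilon_j\tau_j+B_j^\zeta).
\end{align*}
The main terms add up to $H(2^J)$.

For the variances, note that $1/v_j$ increases geometrically. Any sum of distinct terms $1/v_j$ is thus at most a constant $K$ times its largest term. Consequently,
\[
\Bigl(\sum_j\ind_{A_j^\pm}/v_j\Bigr)^2\le K^2\sum_j\ind_{A_j^\pm}/v_j^2,
\qquad
\operatorname{Var}Z^\pm=O\Bigl(\sum_j\frac{\tau_j+B_j^\zeta}{nv_j}\Bigr).
\]
Since $M$ is arbitrary, Chebyshev's inequality gives
\[
\hat c-H(2^J)=O_\pbb\biggl(\sum_jB_j^\zeta+\sum_j\frac{j\tau_j}{\sqrt{nv_j}}+\Bigl\{\sum_j\frac{\tau_j+B_j^\zeta}{nv_j}\Bigr\}^{1/2}\biggr).
\]
As $\tau_j\le1$, the bound tends to zero. Since $H(2^J)\to c$, the first assertion follows.

On $\PC$, we have $\tau_j+B_j=O(2^{-j\beta})$. By \eqref{qB}, the three terms of the bound are at most constant multiples of
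\[
\sum_jB_j,\qquad \sum_jj2^{-j\beta/2}\sqrt\ell\,B_j,\qquad \Bigl(\ell\sum_jB_j^2\Bigr)^{1/2}.
\]
Each is $O(d_n)$ by \eqref{qBsum}. So is $c-H(2^J)\le L2^{-J\beta}\asymp B_J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tcons} and Theorem \ref{trate}(i)]
Almost surely $Y_i=Q(V_i)$. Let $V_{(1)}\le\dots\le V_{(n)}$ be the ordered $V_i$, and put $\omega_n=\omega(2k/n)$. We have $nV_{(k+1)}/k=1+O_\pbb(k^{-1/2})$. By R\'enyi's representation,
\[
E_k=\frac1k\sum_{i=1}^k\log\frac{V_{(k+1)}}{V_{(i)}}
\]
is distributed as the mean of $k$ independent standard exponential variables. On the event $V_{(k+1)}\le2k/n$, Condition~I gives $|\hat\gamma-\gamma E_k|\le2\omega_n$. By Lemma~\ref{llevel}, $\log\{k/(ns_p)\}=O(\log(n/p))$. Hence
\[
I_1=O_\pbb\bigl((k^{-1/2}+\omega_n)\log(n/p)\bigr),\qquad
I_4=O_\pbb\bigl(k^{-1/2}+\omega_n+\omega(s_p)\bigr).
\]
Both are $o_\pbb(1)$ under Condition~III. Lemmas~\ref{llevel}, \ref{lkappa} and \ref{lband} show that $I_2$ and $I_3$ are $o_\pbb(1)$. This proves Theorem~\ref{tcons}.

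In Theorem~\ref{trate}(i), Condition~V gives $s_p=O(1/n)$ and $\log(n/p)=O(\log(1/p))$. Thus $\omega(s_p)\le\omega_n$ for large $n$, and $I_1+I_4=O_\pbb(n^{-\varrho/(2\varrho+1)}\log(1/p))$ on $\PC$. The same three lemmas, together with $p^{(1-\kappa)\beta}=O(d_n)$, give
\begin{equation}\label{qI23}
I_2+I_3=O_\pbb\bigl(d_n+p^{\alpha-(1-\kappa)w}\bigr)
\end{equation}
on $\PC$, as required.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cnzz}]
Condition~II$(\tilde\rho,1)$ holds with $\kappa=0$. Put $f(t)=\log Q(1/t)-\gamma\log t$. Condition~A of \citet{NZZ} implies that
\[
\frac{f(tx)-f(t)}{A(t)}\to\frac{x^\rho-1}{\rho}
\]
for some $\rho<0$, with $|A|$ regularly varying of index $\rho$. By \citet[Theorem~B.2.2]{dHF}, $f$ then has a finite limit $a$, and $f(t)-a\sim A(t)/\rho$. So Condition~I holds with $\omega(v)=O(|A(1/v)|)$.

Their Condition~B gives $\sqrt{k_1}A(n/k_1)=O(1)$. The same bound holds with $\lceil\log^3n\rceil$ in place of $k_1$, because $\rho<0$. Hence $\omega(2k/n)=O(k^{-1/2})$. Their Condition~C states that $k_2/(np)\to\infty$ and $\log\{k_2/(np)\}=o(\sqrt{k_1})$ for an intermediate sequence $k_2$. Therefore $p\to0$ and
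\[
\log(n/p)\le\log\{k_2/(np)\}+2\log n=o(\sqrt k).
\]
Condition~III holds, and Theorem~\ref{tcons} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cclt}]
Here $\sqrt k\,\omega_n\to0$, so $\sqrt k(\hat\gamma-\gamma)$ converges in distribution to $N(0,\gamma^2)$. Since $s_p=O(1/n)$, we have $\log\{k/(ns_p)\}\ge\log k-O(1)$. By \eqref{qI23} and the bound on $I_4$, the sum $I_2+I_3+I_4$ is $o_\pbb(k^{-1/2}\log k)$. As $\hat s/s_p\to1$ in probability, Slutsky's lemma applied to $I_1$ gives the result.
\end{proof}

\section{Proofs of Theorem \ref{trate}(ii), Theorem \ref{tsharp} and Proposition \ref{padapt}}

For finite measures, write $h^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. We use Le Cam's two-point bound \citep[Section~2.4]{Tsy}. Suppose that the values of $\log\CV$ under $P$ and $P'$ differ by at least $2\delta$. Then, for any estimator, the two probabilities of a logarithmic error of at least $\delta$ have sum at least
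\begin{equation}\label{qlecam}
\tfrac12\{1-h^2(P,P')/2\}^{2n}.
\end{equation}
This stays bounded away from zero if $h^2(P,P')=O(1/n)$. The next lemma allows us to specify a distribution through its joint tail alone.

\begin{lemma}\label{lcomplete}
Let $\mu$ be a measure on $(0,1/2]^2$ with marginal densities $f_1,f_2\le1/2$. There is a distribution $P_\mu$ of $(X,Y)$ with standard Pareto margins under which the law of $(U,V)$ agrees with $\mu$ on $(0,1/2]^2$. For any two such measures, $h^2(P_\mu,P_{\mu'})\le4h^2(\mu,\mu')$.
\end{lemma}

\begin{proof}
Let $|\mu|$ be the total mass. Extend $\mu$ by the density $2\{1-f_1(u)\}$ on $(0,\frac12]\times(\frac12,1]$, by $2\{1-f_2(v)\}$ on $(\frac12,1]\times(0,\frac12]$, and by $4|\mu|$ on $(\frac12,1]^2$. The extension has uniform margins, and we put $(X,Y)=(1/U,1/V)$. Passing to a margin or to the total mass does not increase $h^2$. Also, $|\sqrt{1-f}-\sqrt{1-g}|\le|\sqrt f-\sqrt g|$ for $f,g\in[0,1/2]$. Each of the four squares therefore contributes at most $h^2(\mu,\mu')$.
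\end{proof}

Under $P_\mu$ we have $\gamma=1$, $\omega\equiv0$ and $\CV=1/s_p$. Put $\sigma=p^{2-\kappa}$. We build $\mu$ from three kinds of measures on $(0,1/2]^2$.
\begin{itemize}
\item For $r\ge1$, the measure $\nu_r$ has density $\kappa u^{\kappa-1}$ on $\{v<u/r\}$ and mass $r^{-1}u^\kappa\,du$ on the line $v=u/r$. Its distribution function is $u^\kappa\min(u/r,v)$.
\item The mixture $\lambda_r=r^{-1}\int_r^{2r}\nu_t\,dt$ has distribution function $vu^\kappa\phi(u/(rv))$, where $\min(y/2,1)\le\phi(y)\le\min(y,1)$. The change of variable $v=u/t$ turns the masses on the lines into a density of at most $2u^{\kappa-1}$. Thus $\lambda_r$ has a density bounded by $3u^{\kappa-1}\ind\{v\le u/r\}$.
\item The measure $\pi_p$ is uniform on $(p/2,p]\times(\sigma/2,\sigma]$, with total mass $p^2$.
\end{itemize}
Each has marginal densities at most $2$, and its distribution function at $u=p$ is Lipschitz in $v$ with constant $2p^\kappa$.

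Let $\mu_0=\nu_1/8$. Under $P_{\mu_0}$, we have $C=R$ on $(0,1/2]^2$ and $H=1/8$ on $[1,\infty)$, so $P_{\mu_0}\in\PC$. From now on, $n$ is large and $\epsilon>0$ is a small constant depending only on the exponents. Every measure below is $\mu_0$ plus $\epsilon$ times a positive perturbation. By the bounds just given, it satisfies the hypothesis of Lemma~\ref{lcomplete} and makes $C(p,\cdot)$ Lipschitz on $[0,1/2]$ with constant $p^\kappa$. Hence $\sigma\le s_p\le8\sigma$. For two such measures $\mu'\ge\mu$, with corresponding levels $s_p'$ and $s_p$,
\begin{equation}\label{qsep}
(\mu'-\mu)\bigl((0,p]\times(0,\sigma]\bigr)\ge\delta p^2\quad\Longrightarrow\quad\log(s_p/s_p')\ge\delta/8 .
\end{equation}
Indeed, $C'(p,s_p)\ge(1+\delta)p^2$ and $C'(p,s'_p)=p^2$, so that $s_p-s_p'\ge\delta\sigma$.

\begin{proof}[Proof of Theorem \ref{trate}(ii)]
For each term of $\psi_n$, we exhibit two members of $\PC$ with $h^2=O(1/n)$ whose values of $\log\CV$ differ by at least a constant multiple of that term. The theorem then follows from \eqref{qlecam}, applied for each $n$ to the largest term.

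\medskip\noindent\emph{The term $p^{\alpha-(1-\kappa)w}$.}
Take $\mu=\mu_0$ and $\mu'=\mu_0+\epsilon p^{\alpha-(1-\kappa)w}\pi_p$. Both have the same $R$. The distribution function of $\pi_p$ is at most $p^2\ind\{u>p/2,\,v>\sigma/2\}$. On the set in this indicator,
\begin{equation}\label{qbump}
vu^{\kappa+\alpha}(u/v)^w=v^{1-w}u^{\kappa+\alpha+w}\ge2^{-(1+\kappa+\alpha)}p^{2+\alpha-(1-\kappa)w}.
\end{equation}
So \eqref{qsoc} holds and $P_{\mu'}\in\PC$. Moreover, $h^2(\mu,\mu')\le\epsilon p^2=O(1/n)$, and \eqref{qsep} gives the required separation.

\medskip\noindent\emph{The term $d_n$ for $\kappa=0$.}
Let $\JC$ be $\{1\}$, $\{1,\dots,J\}$ or $\{J\}$ according as $\beta$ is greater than, equal to or less than $1+w/\alpha$. With $B_j$ as in \eqref{qB}, we have $|\JC|=O(\ell)$ and $\sum_{j\in\JC}B_j\asymp d_n$. Put
\[
\mu=\mu_0+\epsilon\sum_{j\in\JC}2^{-j\beta}\nu_{2^j},\qquad
\mu'=\mu+\epsilon\sum_{j\in\JC}B_j\,\nu_{2^j}\big|_{\{u\le u_j\}}.
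\]
Under $\mu'$, for $x\ge1$,
\[
H(x)=\frac18+\epsilon\sum_{j\in\JC}(2^{-j\beta}+B_j)\min(2^{-j}x,1).
\]
Under $\mu$, the terms $B_j$ are absent. Since $B_j\le2^{-j\beta}$, in both cases $0\le c-H(x)\le2\epsilon\sum_{2^j>x}2^{-j\beta}$, and Condition~IV holds.

We now check \eqref{qsoc}. Under $\mu$, we have $C=R$ on $(0,1/2]^2$. Under $\mu'$, with $x=u/v\ge1$,
\begin{equation}\label{qrays}
0\le\frac{R(u,v)-C(u,v)}{v}\le\epsilon\sum_{j\in\JC}B_j\min(2^{-j}x,1)\,\ind\{u>u_j,\ v>v_j\}.
\end{equation}
If $2^j\le x$, then $v>v_j$ implies $u_j<2^ju/x$. The $j$th term is then at most $u^\alpha x^w(2^j/x)^{\alpha+w}$, and these terms have sum $O(u^\alpha x^w)$. If $2^j>x$, the $j$th term is at most $x^w(x/2^j)^{1-w}u_j^\alpha\ind\{u_j<u\}$. These terms also have sum $O(u^\alpha x^w)$. For $w<1$ this is due to the factor $(x/2^j)^{1-w}$. For $w=1$ it holds because $u_j$ decreases geometrically, with ratio $2^{-(1+\beta)/(2\alpha+1)}$. Thus $P_\mu,P_{\mu'}\in\PC$.

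The measures $\nu_{2^j}$ live on distinct lines, and $\nu_{2^j}\{u\le u_j\}=v_j$. By \eqref{qB},
\[
h^2(\mu,\mu')\le\epsilon\sum_{j\in\JC}2^{j\beta}B_j^2v_j=\frac{\epsilon|\JC|}{n\ell}=O(1/n).
\]
The mass that enters \eqref{qsep} is $\epsilon\sum_{j\in\JC}B_j\min(2^{-j}p,\,p^2,\,v_j)$. We have $v_j\ge p^2$, because $nv_J\to\infty$ and $np^2=O(1)$. We also have $2^{-j}\gtrsim p$ for $j\in\JC$. This is clear if $\JC=\{1\}$. If $\JC=\{J\}$, it follows from $2^{-J\beta}\asymp d_n\gtrsim p^\beta$. In the remaining case $\beta\ge1$, so $S\ge2\alpha+1$ and $2^J=o(\sqrt n)$. The mass is therefore $\gtrsim d_np^2$, as required.

\medskip\noindent\emph{The term $d_n$ for $\kappa>0$.}
Put $r=d_n^{-1/\beta}$ and $u_*=d_n^{(1+w/\beta)/\alpha}$. Then
\[
u_*^\alpha r^w=d_n,\qquad d_n^2u_*^{1+\kappa}/r=1/n,\qquad p^{\kappa-1}\gtrsim r,
\]
the last relation by Condition~V. If $p>u_*$, then $p^{\alpha-(1-\kappa)w}\gtrsim d_n$ and the first construction suffices.

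If $p\le u_*$, take $\mu=\mu_0$ and $\mu'=\mu_0+\epsilon d_n\lambda_r|_{\{u\le u_*\}}$. Under $\mu'$, we have $H(x)=1/8+\epsilon d_n\phi(x/r)$ for $x\ge1$. Hence
\[
|H(x)-c|\le\epsilon d_n\ind\{x<2r\}\le\epsilon2^\beta x^{-\beta}.
\]
With $x=u/v$, the left side of \eqref{qsoc} is at most
\[
\epsilon d_n\min(x/r,1)\,\ind\{u>u_*\}\le\epsilon d_n(x/r)^w(u/u_*)^\alpha=\epsilon u^\alpha x^w .
\]
So $P_{\mu'}\in\PC$. Comparing densities below the diagonal gives
\[
h^2(\mu,\mu')\le\int_0^{u_*}\frac{(3\epsilon d_nu^{\kappa-1})^2}{\kappa u^{\kappa-1}/8}\,\frac ur\,du=O(d_n^2u_*^{1+\kappa}/r)=O(1/n).
\]
The mass that enters \eqref{qsep} is $\epsilon d_np^2\phi(p^{\kappa-1}/r)\gtrsim d_np^2$.

\medskip\noindent\emph{The marginal term.}
We change the tail index beyond a high threshold, in the spirit of \citet{HW}. Both margins are transformed, so that the singular part of the copula stays on the diagonal. Put
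\[
v_*=n^{-1/(2\varrho+1)},\qquad \delta=\varrho v_*^\varrho,\qquad T(t)=t\min(t/v_*,1)^\delta .
\]
Let $(U,V)$ have its law under $P_{\mu_0}$, and let $P'$ be the law of $(1/T(U),1/T(V))$. The copula is unchanged. Under $P'$, we have $Q=1/T$, $\gamma=1+\delta$ and $\omega(v)=\delta\log_+(v/v_*)\le v^\varrho$. So $P'\in\PC$. Since $s_p=8\sigma=O(1/n)$, the two values of $\log\CV$ differ by
\[
\delta\log(v_*/s_p)\gtrsim n^{-\varrho/(2\varrho+1)}\log(1/p).
\]

It remains to bound $h^2(P_{\mu_0},P')$. The map $(u,v)\mapsto(T(u),T(v))$ preserves the diagonal of $(0,1/2]^2$, the triangle below it, and each of the other three squares in Lemma~\ref{lcomplete}. On each of these sets that carries mass, the density of $(U,V)$ is a function $g(u)$ with $|d\log g/d\log u|\le1$. On the diagonal, the density is taken with respect to $du$. Let $G=T^{-1}$. The likelihood ratio $\Lambda$ of the law of $(T(U),T(V))$ to that of $(U,V)$ is $g(G(u))G'(u)G'(v)/g(u)$, with the factor $G'(v)$ omitted on the diagonal. For $t<v_*$, both $|\log\{G(t)/t\}|$ and $|\log G'(t)|$ are at most $\delta\{1+\log(v_*/t)\}$. For $t>v_*$, both vanish. Thus, with $W=\min(U,V)$,
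\[
|\log\Lambda|\le3\delta\{1+\log(v_*/W)\}\,\ind\{W<v_*\}.
\]
The density of $W$ is at most $2$, and so
\[
h^2(P_{\mu_0},P')=\mathbb E(\sqrt\Lambda-1)^2\le2v_*\int_0^\infty\bigl(e^{3\delta(1+z)/2}-1\bigr)^2e^{-z}\,dz=O(\delta^2v_*)=O(1/n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{tsharp}]
We may assume that $T_n>0$. Choose $n_1<n_2<\cdots$, with $n_1$ large, such that the levels $p_i=p(n_i)$ satisfy $p_{i+1}\le p_i/2$. For $\xi\in\{0,1\}^{\mathbb N}$, put
\[
\mu_\xi=\mu_0+\epsilon\sum_i\xi_i\pi_{p_i}.
\]
The rectangles carrying the $\pi_{p_i}$ have disjoint projections on both axes. Hence Lemma~\ref{lcomplete} applies, and \eqref{qsep} is valid at each level $p_i$.

At a point $(u,v)$, the distribution function of $\mu_\xi-\mu_0$ is at most $2\epsilon p_i^2$, where $i$ is the first index with $u>p_i/2$ and $v>p_i^{2-\kappa}/2$. It is therefore at most $8\epsilon u^2$, so $R$ is the same as for $\mu_0$. This also proves the remark after the theorem. By \eqref{qbump} and $\alpha\le(1-\kappa)w$, Condition~II$(\alpha,w)$ holds for every $\xi$.

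Changing $\xi_i$ moves the distribution by $h^2\le4\epsilon p_i^2=O(1/n_i)$. By \eqref{qsep}, it changes $\log\CoVaR_{Y|X}(p_i)$ by at least $\epsilon/8$. Now let the $\xi_i$ be independent fair bits. Conditioning on all bits except $\xi_i$ and using \eqref{qlecam}, we obtain
\[
\liminf_{i\to\infty}\ \mathbb E_\xi\,\pbb_{\mu_\xi}\Bigl(\Bigl|\log\frac{T_{n_i}}{\CoVaR_{Y|X}(p_i)}\Bigr|\ge\frac{\epsilon}{16}\Bigr)>0 .
\]
If $T_n$ were consistent for every $\xi$, dominated convergence would make this limit zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{padapt}]
Take
\[
\mu=\mu_0+\epsilon B_J\,\nu_{2^J}\big|_{\{u>u_J\}},\qquad \mu'=\mu_0+\epsilon B_J\,\nu_{2^J}.
\]
Under $\mu$, the function $H$ is constant on $[1,\infty)$, and $|C-R|/v$ is bounded by the right side of \eqref{qrays} with $\JC=\{J\}$. So $P_\mu\in\PC(\alpha,\beta_1)$. Under $\mu'$, we have $C=R$ on $(0,1/2]^2$ and $0\le c-H(x)\le\epsilon x^{-\beta}$ for $x\ge1$. So $P_{\mu'}\in\PC(\alpha_1,\beta)$. By \eqref{qB} and \eqref{qBsum}, $h^2(\mu,\mu')=\epsilon B_Jv_J\asymp1/n$. The difference $\mu'-\mu$ is the one used for $\JC=\{J\}$ in the proof of Theorem~\ref{trate}(ii), so the separation is $\gtrsim d_n$. The result follows from \eqref{qlecam}.
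\end{proof}

\section{Proof of Proposition \ref{pmodels}}

Here $\kappa=0$ and $R(u,v)\le v$. Let $v\le u\to0$.

For an extreme value copula, put $\tilde u=-\log(1-u)$ and $\tilde v=-\log(1-v)$. Then $\pbb(U>u,V>v)=\exp\{-\tilde u-\tilde v+R(\tilde u,\tilde v)\}$, and hence
\[
C(u,v)=uv+(1-u)(1-v)\bigl(e^{R(\tilde u,\tilde v)}-1\bigr).
\]
Since $1\le\tilde v/v\le\tilde u/u=1+O(u)$, monotonicity and homogeneity give $R(\tilde u,\tilde v)=R(u,v)\{1+O(u)\}$. Thus $C(u,v)=R(u,v)+O(uv)$, which is \eqref{qsoc} with $\alpha=1$ and $w=0$.

On the diagonal, with $\vartheta=2-R(1,1)$,
\[
\frac{C(u,u)}{u}-R(1,1)=\frac{\vartheta u-1+(1-u)^\vartheta}{u}=\frac{\vartheta(\vartheta-1)}2\,u+O(u^2).
\]
This is $O(u^{\tilde\rho})$ with $\tilde\rho>1$ only if $\vartheta=1$, which is the comonotone case.

The bivariate $t$ density has the form $f_0(z)\{1+O(|z|^{-2})\}$ as $|z|\to\infty$, where $f_0$ is positive and homogeneous of order $-m-2$. Therefore, uniformly for $y\ge x\to\infty$,
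\[
\pbb(X>x,Y>y)=\Gamma(x,y)\{1+O(x^{-2})\},\qquad \Gamma(x,y)=\int_x^\infty\!\!\int_y^\infty f_0 .
\]
The function $\Gamma$ is positive, decreasing in each argument and homogeneous of order $-m$. The common marginal quantile is $Q(u)=Ku^{-1/m}\{1+O(u^{2/m})\}$ for a constant $K>0$. It follows that $R(u,v)=\Gamma(Ku^{-1/m},Kv^{-1/m})$ and $C(u,v)=R(u,v)\{1+O(u^{2/m})\}$. This gives \eqref{qsoc} with $\alpha=2/m$ and $w=0$. \qed

\end{document}
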